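# A Short Proof of the Tradeoffs in Privacy, Welfare, and Fairness for Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility placed under differential privacy (DP) will miss its socially optimal location. The resulting loss can be measured in total (social welfare) or for the agent who loses most (fairness). The main result of Fish, Gonczarowski, Tang, and Vadhan is that, on two natural families of datasets, one DP mechanism is optimal or nearly optimal for both measures.

We give a short, self-contained proof. All upper bounds follow from one convexity argument, and all lower bounds from one pair of mirror-image datasets. Our mechanism scores a location by the welfare that a small move could gain. A change of mechanism is necessary: the originally proposed one meets its stated fairness bounds, but not its stated welfare bounds. The proof also closes the remaining gaps between the upper and lower bounds.

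## 1 Introduction

In one-dimensional *facility location*, $n$ agents live in an interval of length $m$, and each wants a public facility to be nearby. The median maximizes social welfare but reveals an agent's location, so a private mechanism must deviate from it. Fish, Gonczarowski, Tang, and Vadhan [1] measure the cost of this deviation in two ways:

- $\mathrm{SWDIFF}$ is the total utility lost by the agents.
- $\mathrm{FAIR}$ is the largest utility lost by any one agent.

They show that no DP mechanism has small $\mathrm{FAIR}$ on every dataset. They therefore require privacy everywhere, but accuracy only on datasets that collapse towards the median ($\mathcal{CTM}$) or are nearly single-peaked at the median ($\mathcal{SPM}_\lambda$). Their main theorem says that one DP mechanism then attains optimal or near-optimal bounds on both losses. We make three contributions.

1. **A short proof of the main theorem.** The argument in [1] identifies the worst dataset in each family, estimates the mechanism's output on it, and uses two further constructions for the lower bounds. We need no worst-case datasets and only one lower-bound construction. The two families enter our upper bound through a single common inequality.

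2. **A correction to the mechanism.** The welfare bounds in [1] are stated for a mechanism called $\mathtt{DPExpMed}_\alpha$, and for that mechanism they are false. No choice of $\alpha$ restores the bound over $\mathcal{CTM}$ (Proposition 7.7). We prove the same fairness and welfare bounds for a different exponential mechanism, with the same parameter and the same order of running time. We also reprove the fairness bounds for $\mathtt{DPExpMed}_\alpha$ itself (Proposition 7.6).

3. **Matching bounds.** The same lemmas determine the optimal order of both losses over both families (Table 1).

| Family | Loss | Lower bound in [1] | Upper bound stated in [1] | Optimal order (this paper) |
|---|---|---|---|---|
| $\mathcal{CTM}$ | FAIR | $\frac{mL}{n\epsilon}$ | $\frac{mL}{n\epsilon}$ | $\frac{mL}{n\epsilon}$ |
| $\mathcal{CTM}$ | SWDIFF | $\frac{mL^2}{n\epsilon^2}$ | $\frac{mL^2}{n\epsilon^2}$ | $\frac{mL^2}{n\epsilon^2}$ |
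| $\mathcal{SPM}_\lambda$ | FAIR | $\frac{mL}{n\epsilon}+m\lambda$ | $\frac{m\Lambda}{n\epsilon}+m\lambda$ | $\frac{mL}{n\epsilon}+m\lambda$ |
| $\mathcal{SPM}_\lambda$ | SWDIFF | $\frac{mL^2}{n\epsilon^2}+m\lambda$ | $\frac{m\Lambda^2}{n\epsilon^2}+\frac{m\lambda\Lambda}{\epsilon}$ | $\frac{mL^2}{n\epsilon^2}+\frac{m\lambda L}{\epsilon}$ |

*Table 1: Loss under $\epsilon$-DP at failure probability $\beta$, up to constant factors. Here $L=\ln(1/\beta)$ and $\Lambda=\ln(n\lambda/\beta)$. The upper bounds are those of Theorems 7.12, 7.13, 7.18, and 7.19 of [1].*

### 1.1 Related Work

**DP Facility Location and Medians.** The model and the two families come from [1]. We also reuse, with proofs, their closed form for $\mathrm{FAIR}$ and their inequality for single-peaked CDFs. Our lower bound follows theirs in using the standard two-dataset argument and in placing a gap near the median. Their mechanism is an exponential mechanism [3] with a widened rank score, of the kind that Asi and Duchi [6] analyze as the smooth inverse sensitivity mechanism. Tzamos, Vlatakis-Gkaragkounis, and Zadik [7] obtain optimal rates for privately estimating a population median.

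**DP Convex Optimization.** Scoring a point by the slope of the objective is the idea behind the gradient mechanism of Reimherr and Awan [5]. The closest analysis to ours is that of Asi, Levy, and Duchi [8, Section 3]. They use the smallest gradient norm in a window as the score, and convert it into excess loss through a growth condition. Their bound has one term proportional to the window's radius and another logarithmic in its inverse, so it loses logarithmic factors in $n\epsilon$.

We replace the smallest slope in the window by an average slope. This lets us compare sublevel sets by dilation, a standard convexity device. Bassily, Smith, and Thakurta [4] used such an argument to remove a logarithm from the analysis of the exponential mechanism. For strongly convex losses, [4] and [9] obtain fast rates by localizing in several stages. Our main theorem uses a single draw.

## 2 Model and Preliminaries

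### 2.1 Facility location and loss metrics

Let $V=[-m/2,m/2]$, let $n\ge3$ be odd, and put $c=(n+1)/2$. A *dataset* $D\in V^n$ lists locations $x_1\le\dots\le x_n$. It has empirical CDF $F_D$ and median $T=x_c$. The *social welfare* of a location $\ell\in V$ is $s(D,\ell)=-\sum_i|x_i-\ell|$, and the two losses are

$$\mathrm{SWDIFF}(D,\ell)=s(D,T)-s(D,\ell),\qquad \mathrm{FAIR}(D,\ell)=\max_i\big(|x_i-\ell|-|x_i-T|\big).$$

### 2.2 Differential privacy

Two datasets are *neighbors* if one arises from the other by moving one agent. A randomized mechanism $\mathcal M:V^n\to V$ is *$\epsilon$-DP* [2] if

$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]$$

for all neighbors $D,D'$ and all measurable $S$. By iteration, moving $k$ agents changes probabilities by a factor of at most $e^{k\epsilon}$.

### 2.3 Dataset families

**Definition 2.1 ($\mathcal{CTM}$).** A dataset lies in $\mathcal{CTM}$ if the gaps between consecutive agents are nondecreasing as one moves away from $x_c$ in either direction.

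**Definition 2.2 ($\mathcal{SPM}_\lambda$).** A dataset $D$ lies in $\mathcal{SPM}_\lambda$ if $\sup_y|F_D(y)-F_P(y)|\le\lambda$ for some distribution $P$ on $V$ whose density is nondecreasing up to its median and nonincreasing after it.

Since $F_D$ has jumps of size at least $1/n$, the family $\mathcal{SPM}_\lambda$ is empty for $\lambda<1/(2n)$. It contains every dataset once $\lambda=1$. We therefore take $1/(2n)\le\lambda\le1$. All implied constants below are universal.

## 3 Overview of results and proofs

**Theorem 3.1 (Simultaneous privacy, welfare, and fairness).** Let $\epsilon\in(0,1]$ and $\beta\in(0,1/3]$. Let $\mathcal F$ be either $\mathcal{SPM}_\lambda$ or $\mathcal{CTM}$, and in the second case set $\lambda=1/n$. Write

$$L=\ln\frac1\beta,\qquad L'=\ln\frac{1+n\epsilon\lambda}{\beta},\qquad R=\frac{mL}{n\epsilon}+m\lambda .$$

**(a)** There is an $\epsilon$-DP mechanism, depending only on $n$, $m$, and $\epsilon$, such that on every $D\in\mathcal F$, with probability at least $1-\beta$,

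$$\mathrm{FAIR}=O(R)\quad\text{and}\quad\mathrm{SWDIFF}=O(RL'/\epsilon).$$

**(b)** Suppose $\beta\le1/4$ and $n\epsilon\ge L$. For every $\epsilon$-DP mechanism there is a $D\in\mathcal F$ on which, with probability at least $\beta$,

$$\mathrm{FAIR}=\Omega(R)\quad\text{and}\quad\mathrm{SWDIFF}=\Omega(RL/\epsilon).$$

This implies all eight bounds from [1] in Table 1. For $\mathcal{CTM}$ we have $R=\Theta(mL/(n\epsilon))$ and $L'\le2L$. For $\mathcal{SPM}_\lambda$ we have $n\lambda\ge1/2$, so $L\le L'\le\Lambda+\ln3\le4\Lambda$. Corollary 7.5 improves $L'$ to $L$, which gives the last column.

The summary tables of [1] print the last term of the $\mathcal{SPM}_\lambda$ welfare bound as $m\lambda/\epsilon$, omitting the logarithm in their Theorem 7.19. For fixed $\beta$, Corollary 7.5 gives that version too. It cannot hold uniformly in $\beta$ for any mechanism. With $\epsilon=1/2$ and $\lambda=n^{-1/2}$, it would give loss $O(m/\sqrt n)$ except with probability $1/n$, whereas (b) forces loss $\Omega(m\ln n/\sqrt n)$ with probability at least $2/n$.

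The proof of (a) has three steps:

1. On both families, $\mathrm{SWDIFF}$ grows quadratically beyond distance $O(m\lambda)$ from the median (Lemma 6.2).
2. Hence, if a small move gains little welfare, both losses are small (Lemma 7.3).
3. By convexity, the set of locations with gain at most $k$ grows only quadratically in $k$, while the mechanism's weights decay exponentially (Lemma 7.4).

Part (b) is a choice of parameters in Lemma 5.1.

## 4 Closed Forms for FAIR and SWDIFF

For a fixed dataset, write $r(\ell)=|\ell-T|$ and $W(\ell)=\mathrm{SWDIFF}(D,\ell)$.

**Lemma 4.1 (Closed forms).** We have $\mathrm{FAIR}(D,\ell)=r(\ell)$. The function $W$ is convex, and if $I$ is the interval between $T$ and $\ell$, then

$$W(\ell)=2n\int_I\left|F_D(y)-\tfrac12\right|dy .$$

*Proof.* By the triangle inequality no agent loses more than $r(\ell)$, and the median agent loses exactly this much.

Up to an additive constant, $W(y)$ equals the convex function $\sum_i|x_i-y|$. Away from the agents' locations, its derivative is $2n(F_D(y)-\frac12)$. This is negative to the left of $T$ and positive to the right. Integrate from $T$, where $W=0$. ∎

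## 5 General incompatibility of privacy and fairness

One pair of datasets supplies all of our lower bounds. Let $k\in[1,n]$ be an odd integer, and let $\gamma,\delta\ge0$ satisfy $\gamma+n\delta\le m/2$. Put $z_i=\gamma+(i-\frac12)\delta$ and

$$D^+=\big(-z_{(n-k)/2},\dots,-z_1,\;z_1,\dots,z_{(n+k)/2}\big).$$

Let $D^-$ be the reflection of $D^+$ about $0$.

**Lemma 5.1 (Mirror pair).** Let $t=\gamma+k\delta/2$. For every $\epsilon$-DP mechanism $\mathcal M$, on one of $D^+$ and $D^-$ we have both $\mathrm{FAIR}\ge t$ and $\mathrm{SWDIFF}\ge kt/2$ with probability at least $1/(1+e^{k\epsilon})$.

*Proof.* The two datasets differ in at most $k$ agents, so

$$1-\Pr[\mathcal M(D^+)\le0]\le e^{k\epsilon}\Pr[\mathcal M(D^-)\ge0].$$

One of the two displayed probabilities is therefore at least $1/(1+e^{k\epsilon})$. By symmetry, it suffices to bound the losses of a location $\ell\le0$ on $D^+$.

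The median of $D^+$ is $z_{(k+1)/2}=t$, so $\mathrm{FAIR}\ge t$. Pair each $-z_i$ with $z_{k+i}$. Since $t$ lies between them, moving the facility from $t$ cannot reduce the pair's total distance. The remaining agents $z_1,\dots,z_k$ have mean $t$. Their total distance to $\ell$ is thus at least $kt$, while their total distance to $t$ is $(k^2-1)\delta/4\le kt/2$. ∎

Taking $k=1$, $\delta=0$, and $\gamma=m/2$ recovers the impossibility theorem of [1].

**Corollary 5.2 (No fairness over all datasets).** Every $\epsilon$-DP mechanism has $\mathrm{FAIR}\ge m/2$ with probability at least $1/(1+e^\epsilon)$ on some dataset.

## 6 Structure of the restricted datasets

Our upper bounds use only one property of the two families.

**Definition 6.1 (Steep datasets).** For $\lambda\ge0$, a dataset $D$ is *$\lambda$-steep* if there is a $\mu\in V$ such that

$$\left|F_D(y)-\tfrac12\right|\ge\frac{|y-\mu|}{2m}-\lambda\qquad\text{for almost every }y\in V .$$

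**Lemma 6.2 (Quadratic growth).** Datasets in $\mathcal{SPM}_\lambda$ are $\lambda$-steep, and datasets in $\mathcal{CTM}$ are $(1/n)$-steep. Every $\lambda$-steep dataset satisfies

$$\frac{W(\ell)}{r(\ell)}\ge\frac{n}{4m}\big(r(\ell)-8m\lambda\big)\qquad\text{for all }\ell\ne T.\tag{1}$$

*Proof.* For $\mathcal{SPM}_\lambda$, let $\mu$ be the median of $P$. To the right of $\mu$, the function $F_P$ is concave and rises by $1/2$ over a length of at most $m$. Hence $F_P(y)-\frac12\ge(y-\mu)/(2m)$ there. The left side is symmetric, and replacing $F_P$ by $F_D$ costs at most $\lambda$.

For $\mathcal{CTM}$, let $\mu=T$. The $c-1$ gaps to the right of $x_c$ are nondecreasing and sum to at most $m$, so $x_{c+j}\le T+jm/(c-1)$. For $y=T+um\in V$ with $u\in[0,1]$, this gives

$$nF_D(y)\ge c+\lfloor(c-1)u\rfloor\ge\frac{n(1+u)}2-1,$$

as required. The mirror argument covers every $y<T$ that is not an agent's location.

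Finally, any interval $I$ of length $r$ satisfies $\int_I|y-\mu|\,dy\ge r^2/4$. For a $\lambda$-steep dataset, Lemma 4.1 therefore gives $W\ge nr^2/(4m)-2n\lambda r$, which is (1). ∎

## 7 Optimal mechanism over the relaxation

### 7.1 Mechanism construction

**Definition 7.1 (Local gain mechanism).** For $\alpha>0$, the *local gain* at $\ell$ is

$$g(\ell)=\max_{y\in V,\ |y-\ell|\le\alpha m}\frac{s(D,y)-s(D,\ell)}{\alpha m}\ \ge0 .$$

The mechanism $\mathtt{DPExpGain}_\alpha$ outputs $\ell\in V$ with density proportional to $e^{-\epsilon g(\ell)/4}$.

**Lemma 7.2 (Privacy).** For every $\alpha>0$, the mechanism $\mathtt{DPExpGain}_\alpha$ is $\epsilon$-DP on all of $V^n$.

*Proof.* For each admissible $y$, every agent contributes a number in $[-1,1]$ to the quotient. Moving one agent therefore changes $g(\ell)$ by at most $2$. The weight $e^{-\epsilon g(\ell)/4}$ and its integral over $V$ each change by a factor of at most $e^{\epsilon/2}$. ∎

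The best $y$ is the admissible point closest to $T$. Thus $g$ is piecewise linear, with breakpoints among the points $x_i$ and $x_i\pm\alpha m$. After sorting, one can sample in $O(n)$ real operations by choosing a piece and inverting its CDF.

### 7.2 High probability upper bounds on loss

Fix a $\lambda$-steep dataset and $\alpha>0$, and define

$$\rho(k)=m\left(\alpha+8\lambda+\frac{4k}{n}\right),\qquad A=\frac{\rho(1/\epsilon)}{\alpha m}=1+\frac{8\lambda}{\alpha}+\frac{4}{\alpha n\epsilon}.$$

Since $W$ is convex and $W(T)=0$,

$$W\big(T+\theta(\ell-T)\big)\le\theta\,W(\ell)\qquad\text{for }\theta\in[0,1].\tag{2}$$

**Lemma 7.3 (Small gain implies small loss).** If $g(\ell)\le k$, then $r(\ell)\le\rho(k)$ and $W(\ell)\le k\rho(k)$.

*Proof.* If $r(\ell)\le\alpha m$, then $y=T$ is admissible, so $W(\ell)\le k\alpha m$ and both claims hold.

Otherwise, move from $\ell$ towards $T$ by $\alpha m$. By (2), this reduces $W$ by at least $\alpha m\,W(\ell)/r(\ell)$. Hence $W(\ell)/r(\ell)\le k$. Now (1) gives $r(\ell)\le\rho(k)$, and so $W(\ell)\le k\rho(k)$. ∎

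**Lemma 7.4 (The gain is small).** There is a universal constant $C$ such that, with probability at least $1-\beta$, the output of $\mathtt{DPExpGain}_\alpha$ satisfies

$$g(\ell)\le\frac8\epsilon\ln\frac{CA}{\beta}.$$

*Proof.* Let $B=\{\ell\in V:W(\ell)\le\alpha m/\epsilon\}$, an interval of positive length $|B|$. No move from $\ell$ can gain more than $W(\ell)$, so $g\le1/\epsilon$ on $B$.

If $g(\ell)\le j/\epsilon$ for an integer $j\ge1$, then Lemma 7.3 gives

$$W(\ell)\le\frac j\epsilon\,\rho\!\left(\frac j\epsilon\right)\le j^2A\cdot\frac{\alpha m}{\epsilon}.$$

By (2), shrinking the set $\{g\le j/\epsilon\}$ towards $T$ by the factor $j^2A$ maps it into $B$. This set therefore has length at most $j^2A|B|$.

Splitting $V$ into the sets $\{j-1\le\epsilon g<j\}$, we get

$$\mathbb E\,e^{\epsilon g(\ell)/8}=\frac{\int_Ve^{-\epsilon g/8}}{\int_Ve^{-\epsilon g/4}}\le\frac{\sum_{j\ge1}j^2A|B|\,e^{-(j-1)/8}}{|B|\,e^{-1/4}}=CA,$$

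where $C=e^{1/4}\sum_{j\ge1}j^2e^{-(j-1)/8}<\infty$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.1(a).* Use $\mathtt{DPExpGain}_\alpha$ with $\alpha=1/(n\epsilon)$. Every $D\in\mathcal F$ is $\lambda$-steep, and $A=5+8n\epsilon\lambda$. By Lemmas 7.3 and 7.4, there is a $k=O(L'/\epsilon)$ such that, with probability at least $1-\beta$,

$$\mathrm{FAIR}\le\rho(k)\quad\text{and}\quad\mathrm{SWDIFF}\le k\rho(k).$$

Since $1\le L'\le L+n\epsilon\lambda$, we have $\rho(k)=O(R)$. ∎

### 7.3 Information-theoretic lower bounds on loss

*Proof of Theorem 3.1(b).* Let $K=\epsilon^{-1}\ln(1/\beta-1)$. The hypotheses give $1\le K\le n$ and $K\ge L/(2\epsilon)$. Let $k$ be the largest odd integer not exceeding $K$. Then

$$k\ge\frac K3\ge\frac{L}{6\epsilon}\qquad\text{and}\qquad\frac1{1+e^{k\epsilon}}\ge\beta .$$

For $\mathcal{SPM}_\lambda$, apply Lemma 5.1 with $\delta=\frac{m}{4n}$ and $\gamma=\frac m4\left(\lambda-\frac1{2n}\right)$. Then $\gamma+n\delta\le m/2$, and

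$$t=\frac m4\left(\lambda+\frac{k-1}{2n}\right)\ge\frac m4\max\left(\lambda,\frac k{2n}\right)=\Omega(R),\qquad\frac{kt}2=\Omega\!\left(\frac{RL}{\epsilon}\right).$$

It remains to check that the datasets belong to the family. Let $P$ be uniform on $[-(n-k)\delta/2,\,(n+k)\delta/2]$, so that its density there is $4/m$. Divide this interval into $n$ equal cells. The empirical CDF of their midpoints is within $1/(2n)$ of $F_P$. The dataset $D^+$ arises by moving each midpoint a distance $\gamma$, so its CDF is within $1/(2n)+4\gamma/m=\lambda$ of $F_P$. Thus $D^+$, and by symmetry $D^-$, lie in $\mathcal{SPM}_\lambda$.

For $\mathcal{CTM}$, use the pair just built for $\lambda=1/(2n)$, which changes $R$ by a factor of at most $2$. Here $\gamma=0$, so both datasets are evenly spaced and lie in $\mathcal{CTM}$. ∎

This completes the proof of the main theorem. The next two subsections supplement it.

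### 7.4 Removing the last logarithm

If $\lambda$ is known, the choice $\alpha=\lambda+1/(n\epsilon)$ gives $A\le9$, and the proof of (a) yields $L$ in place of $L'$. Otherwise, a noisy estimate of $\lambda$ suffices.

**Corollary 7.5 (Tight welfare bound).** Theorem 3.1(a) holds with $L$ in place of $L'$, again for a mechanism depending only on $n$, $m$, and $\epsilon$.

*Proof.* We use two standard facts [2, 10]. Adding Laplace noise of scale $\Delta/\epsilon$ to a statistic that changes by at most $\Delta$ between neighbors is $\epsilon$-DP. Running two $\epsilon$-DP steps, the second chosen using the output of the first, is $2\epsilon$-DP.

Let $\lambda_D\ge0$ be the least value for which $D$ is $\lambda_D$-steep; it exists by compactness of $V$. Between neighbors, $F_D$ changes pointwise by at most $1/n$, so $\lambda_D$ changes by at most $1/n$. Draw Laplace noise $Z$ of scale $1/(n\epsilon)$ and run $\mathtt{DPExpGain}_\alpha$ with

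$$\alpha=|\lambda_D+Z|+\frac1{n\epsilon}.$$

This is $2\epsilon$-DP. With probability $1-\beta$ we have $|Z|\le L/(n\epsilon)$, and then

$$\lambda_D\le(1+L)\alpha\qquad\text{and}\qquad\alpha\le\lambda_D+\frac{1+L}{n\epsilon}.$$

Condition on such a $Z$ and apply Lemmas 7.3 and 7.4 with $\lambda_D$, which is at most $\lambda$ for $D\in\mathcal F$. Now $A\le13+8L$, so $k=O(L/\epsilon)$ and $\rho(k)=O(R)$. The total failure probability is at most $2\beta$. Finally, replace $(\epsilon,\beta)$ by $(\epsilon/2,\beta/2)$. ∎

### 7.5 Performance of the widened percentile mechanism

We recall the mechanism of [1]. Let $q(a)$ be the least $|i-c|$ such that $a$ lies in the closed interval between $T$ and $x_i$, and let $q(a)=c$ if there is no such $i$. For $\alpha\in[0,1]$, let $p_\alpha(\ell)=\min_{|a-\ell|\le\alpha m}q(a)$. The mechanism $\mathtt{DPExpMed}_\alpha$ has density proportional to $e^{-\epsilon p_\alpha(\ell)/2}$, and [1] takes $\alpha^*=1/(n\epsilon)$.

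Since $q$ is nondecreasing away from $T$, we have $p_\alpha(\ell)=0$ when $r(\ell)\le\alpha m$. Otherwise $p_\alpha(\ell)=q(a)$, where $a$ is obtained by moving $\ell$ towards $T$ by $\alpha m$.

**Proposition 7.6 (The fairness bounds hold).** In the setting of Theorem 3.1, suppose $n\epsilon\ge1$. On every $D\in\mathcal F$, the mechanism $\mathtt{DPExpMed}_{\alpha^*}$ has $\mathrm{FAIR}=O(R)$ with probability at least $1-\beta$.

*Proof.* Away from the agents' locations, $q(a)=n|F_D(a)-\frac12|+\frac12$. Lemma 4.1, convexity, and (1) then give

$$q(a)\ge\frac{|W'(a)|}2\ge\frac{W(a)}{2r(a)}\ge\frac n{8m}\big(r(a)-8m\lambda\big).$$

So, for almost every $v>0$, a location at distance $8m\lambda+(1+v)\alpha^*m$ from $T$ has weight at most $e^{-v/16}$. The total weight is at least $\alpha^*m$. Hence, for $u>0$,

$$\Pr\big[r(\ell)>8m\lambda+(1+u)\alpha^*m\big]\le2\int_u^\infty e^{-v/16}\,dv=32e^{-u/16}.$$

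Take $u=16\ln(32/\beta)$. ∎

The welfare analysis in [1] relies on the inequality $\mathrm{SWDIFF}\le(2p_\alpha-1)\,\mathrm{FAIR}$. This fails because $p_\alpha(\ell)$ does not count the agents within $\alpha m$ of $\ell$. The resulting bounds fail as well.

**Proposition 7.7 (The welfare bounds fail).** Let $\epsilon\in(0,1]$.

**(i)** For every $\alpha\in(0,1]$, there is a dataset in $\mathcal{CTM}\cap\mathcal{SPM}_{1/(2n)}$ on which $\mathtt{DPExpMed}_\alpha$ has $\mathrm{SWDIFF}\ge n\alpha m/8$ with probability at least $1/2$.

**(ii)** For all large $n$ and every $\alpha\in[0,1]$, there is a dataset in $\mathcal{CTM}$ on which it has $\mathrm{SWDIFF}=\Omega(m\ln n/n)$ with probability at least $1/2$.

To compare with [1], fix $m$, $\epsilon$, and $\beta=1/4$, and take $\lambda=n^{-1/2}$. Both stated welfare bounds tend to $0$ as $n\to\infty$, whereas (i) gives loss at least $m/(8\epsilon)$ at $\alpha=\alpha^*$. By (ii), no other $\alpha$ attains the stated $O(m/n)$ over $\mathcal{CTM}$.

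*Proof.* (i) Place the agents at the midpoints of $n$ equal cells of $[-\alpha m/8,\alpha m/8]$. The output density is constant on $[-\alpha m/2,\alpha m/2]$, so $|\ell|\ge\alpha m/4$ with probability at least $1/2$. The agents have mean and median $0$, so in that case

$$W(\ell)\ge n|\ell|-\sum_i|x_i|\ge\frac{n\alpha m}8 .$$

(ii) If $\alpha\ge n^{-3/2}$, use (i). Otherwise let $k=\lfloor\frac12\ln n\rfloor$. Place $2k-1$ agents at $0$ and the others at $\pm m/n,\pm2m/n,\dots$. This dataset lies in $\mathcal{CTM}$.

The weight is $1$ for $|\ell|\le\alpha m$. It is $w=e^{-\epsilon k/2}\ge n^{-1/4}$ for $\alpha m<|\ell|\le\alpha m+m/n$. Thus the region $|\ell|\le\alpha m+m/(4n)$ has total weight $2\alpha m+wm/(2n)$, and its complement has total weight at least $3wm/(2n)$. For large $n$ we have $2\alpha\le w/n$, so the complement has probability at least $1/2$. There, $W(\ell)\ge(2k-1)|\ell|\ge(2k-1)m/(4n)$. ∎

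## 8 Discussion

The central conclusion of [1] stands, and it holds up to constant factors on both families: a private mechanism need not trade welfare against fairness. The local gain controls both losses because, like a rank, it has bounded sensitivity, and near the median it is proportional to the welfare loss itself.

Our upper bounds use single-peakedness only through Definition 6.1, which permits many peaks. This addresses, in part, the question in [1] about weaker distributional assumptions. Their questions about higher dimensions and approximate DP are not treated here.
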